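# On the Role of the Spectral Radius in Finite-Time Consensus and Gradient-Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** The agents of a connected graph of radius $R$ can compute their average in $2R$ linear steps. The known schemes use one-directional weights, whereas gradient-tracking with approximate finite-time consensus has been analyzed for symmetric matrices with unit row sums and spectral radius one. We determine which of these requirements costs time. Symmetry and unit row sums cost almost nothing: every connected graph has an explicit exact sequence of such matrices of length $2R+17$, which is optimal up to an additive constant on every tree. The spectral radius exhibits a threshold. On bounded-degree trees with $K$ agents, spectral radius one forces $\Omega(\sqrt K)$ steps, while any fixed larger value allows exact consensus in $O(R)$ steps. Finally, we construct an approximate sequence whose amplification tolerates gradient updates at every iteration. With this sequence, stochastic gradient-tracking converges in time polynomial in the radius, the maximum degree and $\log K$, regardless of bottlenecks.

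## I. Introduction

A connected undirected graph $\mathcal G$ links $K\ge2$ agents. Agent $k$ can sample gradients of a local cost $J_k$, and the agents seek

$$w^o=\arg\min_{w\in\mathbb R^M}J(w),\qquad J(w)=\frac1K\sum_{k=1}^KJ_k(w).$$

They communicate by cycling through combination matrices $A_1,\dots,A_\tau$ supported on $\mathcal G$. With $\Pi=\frac1K\mathbb 1\mathbb 1^{\mathsf T}$, define

$$\epsilon_\tau=\|A_\tau\cdots A_1-\Pi\|,\qquad N=\frac{\tau}{1-\epsilon_\tau}.$$

The sequence achieves exact finite-time consensus (FTC) if $\epsilon_\tau=0$, and approximate FTC if $\epsilon_\tau<1$. We call $N$ its *network factor*. Gradient-tracking was analyzed for exact sequences in [2] and for approximate sequences by Fainman and Vlaski [1]. Alghunaim [3] has since treated general nonnegative doubly stochastic sequences, obtaining a step-size of order $N^{-2}$ and a higher-order noise term of order $N^3$. All of these guarantees improve as $N$ decreases.

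Two statements in [1] invite comparison. Its introduction recalls that exact consensus takes at most $2R$ steps on a graph of radius $R$. Its Assumption 3 asks that every matrix be symmetric, be doubly stochastic and have spectral radius one. The scheme behind the $2R$ bound gathers and then distributes along a spanning tree [4], [5], and it does not satisfy this assumption. We therefore ask:

*Which parts of the assumption are compatible with the $2R$ bound, and can gradient-tracking do without the others?*

Call a matrix **admissible** if it is symmetric, has unit row sums, and vanishes off the diagonal except on edges of $\mathcal G$. Negative entries are allowed. Admissible matrices preserve consensus and the network average, which are the two invariants used by gradient-tracking.

To our knowledge, the best general construction of exact admissible sequences is spectral [5], [6]. It uses one factor for each distinct nonzero eigenvalue of a weighted Laplacian, so its length can be $K-1$, and the factors can have large norm. Ko [7] constructs sequences of pairwise exchanges on spanning trees. The time-varying Markov chain of [9, Thm. D] mixes exactly in twice the diameter, but its individual steps need not preserve the average. Methods such as [10], [11] avoid bottlenecks in optimization by changing the algorithm, through relayed messages or separate push and pull matrices.

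Two earlier ideas underlie our constructions. Narayanan [8] accelerated averaging across one sparse cut between two well-connected parts by alternating ordinary averaging with an amplified, non-convex exchange over the cut. Olesker-Taylor and Zanetti [9] weighted the edges of a spanning tree by subtree sizes to obtain fast continuous-time chains. Here every edge of the tree may be a bottleneck. The amplification must also be exact (Theorem 1), have bounded factors (Theorem 2), or remain stable under gradient feedback (Theorem 3).

**Table I. Consensus sequences on a graph with $K$ agents, radius $R$ and maximum degree $\Delta$**

| Source | Admissible | Spectral radius | Guarantee |
|---|---|---|---|
| Gather and distribute [4] | No | – | Exact, $\tau\le2R$ |
| Spectral factors [5], [6] | Yes | Unrestricted | Exact, $\tau\le K-1$ |
| Theorem 1 | Yes | Unrestricted | Exact, $\tau=2R+17$ |
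| Theorem 2(a) | Yes | At most $\rho\in(1,2]$ | Exact, $\tau\le21\Delta R/\ln\rho$ |
| Theorem 2(b), trees | Yes | One | $N=\Omega(\sqrt{K/\Delta})$ is necessary |
| Theorem 3 | Yes | At most $e^{1/(4R^2)}$ | $N=O(\Delta^3R^4\ln K)$, stable under gradient-tracking |

The contributions are the following.

- We show that the $2R$ bound holds for admissible matrices up to an additive constant, with explicit rational weights.
- We identify spectral radius one as the obstruction. On complete binary trees, the optimal length at spectral radius $\rho$ is $\Theta(\ln K/\ln\rho)$ throughout $K^{-1/4}\le\ln\rho\le\ln2$.
- We prove that the gradient-tracking recursion of [1], without modification, can exploit slightly negative self-weights. On complete binary trees, the network factor in the guarantee falls from $\Omega(K)$ for nonnegative weights to $O(\ln^5K)$.

### A. Notation

We write $A_{i:j}=A_i\cdots A_j$, which is the identity when $i<j$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. Inequalities, powers and reciprocals of vectors are entrywise. For a positive vector $q\in\mathbb R^K$, let

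$$\|x\|_q^2=\frac1K\sum_kq_k\|x_k\|^2 .$$

A $K\times K$ matrix acts on stacked vectors through its Kronecker product with $I_M$. We prove matrix bounds for $M=1$, and they extend by summing over coordinates.

## II. Analysis

We use Aug-DGM [12] in the form studied in [1]. In stacked notation, with $A_{i+\tau}=A_i$,

$$\begin{aligned}w_i&=A_i(w_{i-1}-g_{i-1}),\\ g_i&=A_i\big(g_{i-1}+\mu\widehat{\nabla\mathcal J}(w_i)-\mu\widehat{\nabla\mathcal J}(w_{i-1})\big),\end{aligned}\tag{1}$$

and $g_0=\mu\widehat{\nabla\mathcal J}(w_0)$. Here $\widehat{\nabla\mathcal J}(w_i)$ stacks the local stochastic gradients, each drawn once and reused in the next iteration. We write $\bar w_i=\frac1K\sum_kw_{k,i}$ for the centroid and $\widehat w_i=w_i-\Pi w_i$ for the disagreement.

### A. Proof Sketch

Section II-C cuts a spanning tree into cells of depth two. An upward sweep lets each cell recover the mean of the subtree below it. A downward sweep then carries the global mean to every cell and, at the same time, moves the required mass across each cell boundary.

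Section II-D replaces large weights by a copying operation on three agents. This operation can be implemented with any spectral radius above one.

Gradient updates create a further difficulty, because their errors are amplified too. Section II-E places each amplification between two smoothing phases and tracks it with time-varying weighted norms. Time-varying quadratic norms are also used in [3]. Ours are diagonal, so the local Lipschitz bounds hold in them with no loss, although the weights are far from uniform. Sections II-F and II-G complete the convergence argument in these norms.

### B. Preliminaries

The following assumptions are needed only from Section II-F onward.

**Assumption 1 (Regularity).** The cost $J$ is $\nu$-strongly convex and each $\nabla J_k$ is $\delta$-Lipschitz. We set $\kappa=\delta/\nu$.

**Assumption 2 (Gradient noise).** Conditioned on the history up to and including $w_i$, the errors $s_{k,i}=\widehat{\nabla J}_k(w_{k,i})-\nabla J_k(w_{k,i})$ have zero mean, are uncorrelated across agents, and each have second moment at most $\sigma^2$.

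Fix a breadth-first spanning tree rooted at a center $o$ of $\mathcal G$. Its depth is $R$. Agent $v$ has depth $d_v$ and a subtree $\mathcal T_v$ of $n_v$ agents. If $v\ne o$, it has a parent $p(v)$, and *edge $v$* joins it to that parent. Any edge weights $a_v$ define an admissible matrix

$$I-L(a),\qquad L(a)=\sum_{v\ne o}a_v(e_v-e_{p(v)})(e_v-e_{p(v)})^{\mathsf T}.$$

Under this matrix, $v$ sends the amount $a_v(x_v-x_{p(v)})$ to its parent. To *activate level $j$* is to use only edges $v$ with $d_v=j$. We use three facts repeatedly.

- **(F1)** The sum over $\mathcal T_v$ changes only through edge $v$.
- **(F2)** If a level is activated with $a_v=1$, then $v$ takes its parent's previous value.
- **(F3)** Activating levels $R,\dots,1$ with $a_v=n_v/n_{p(v)}$ leaves the global mean at the root. These matrices are nonnegative.

For (F3), if each child $c$ of $v$ holds the initial mean of $\mathcal T_c$, then $v$ receives the value $(x_v+\sum_cn_cx_c)/n_v$, which is the initial mean of $\mathcal T_v$.

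**Lemma 1 (Local averaging).** A rooted tree of depth at most one can be averaged exactly in two admissible steps. A rooted tree of depth at most two can be averaged in six.

*Proof.* On a star with $s$ agents, use weight $1$ on all edges and then weight $1/s$. After the first step, every leaf holds the center's initial value. After the second, every leaf holds the mean, and by conservation so does the center.

For depth two, (F3) brings the mean to the root in two steps, and (F2) copies it to the grandchildren in two more. The root and its children then have the correct mean, and two steps average them. ∎

### C. Exact Consensus

Call an agent a *head* if its depth is divisible by three. The *star* of a head $b$ consists of $b$ and its children, and has $s_b$ agents. The *cell* of $b$ consists of its star and its grandchildren. The cells partition the agents. Put $\theta_v=n_v$ for heads and $\theta_v=1$ otherwise.

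The sequence has five stages. In Stages 1, 3 and 5, all cells work in parallel.

1. Average each cell (6 steps).
2. Activate levels $R,\dots,1$ with weights $a_v=\theta_v/\theta_{p(v)}$ ($R$ steps).
3. Average each star. If its head $b$ has grandchildren, apply the weight $s_b(1-s_b/n_b)$ to the edge of one grandchild. Average each star again (5 steps).
4. Activate levels $1,\dots,R$ with the weights of Stage 2 ($R$ steps).
5. Average each cell (6 steps).

**Theorem 1.** On every connected graph, these $2R+17$ admissible matrices have product $\Pi$. Their edge weights are rational and lie in $[0,K]$.

*Proof.* See Appendix A. ∎

Every exact sequence is at least as long as the diameter, and a tree has diameter at least $2R-1$. On every tree, Theorem 1 is therefore within 18 steps of the optimum over all linear schemes, admissible or not.

### D. The Threshold at Spectral Radius One

The matrices of Theorem 1 can have norm of order $K$. The next result shows that, for bounded degree, a small amount of expansion suffices, and that some expansion is necessary.

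**Theorem 2.**

(a) For every connected graph and every $\rho\in(1,2]$, there is an exact sequence of admissible matrices, each of spectral radius at most $\rho$, with
$$\tau\le\frac{21\Delta R}{\ln\rho}.$$

(b) Let $\mathcal G$ be a tree and $\rho\ge1$. Every admissible sequence with spectral radii at most $\rho$ and $\epsilon_\tau<1$ satisfies
$$N\rho^N\ge\frac14\sqrt{\frac{3K}{\Delta+1}}.\tag{2}$$
If the matrices are nonnegative, then $N\ge3K/16$.

*Proof.* See Appendix B. ∎

The last assertion is the familiar cut bound, compare [8, Thm. 1]. We include it for comparison.

### E. An Approximate Sequence

Let $m$ be the smallest odd integer with $m\ge4R^2\ln K$, and set

$$r_v=\frac{n_v}{4R}\Big(2-\frac{d_v}{R}\Big),\qquad \tau=3m\Delta,\qquad T=432\Delta^2R^2\tau .$$

Thus $T=O(\Delta^3R^4\ln K)$. The *smoothing matrix* is

$$B=I-L(a),\qquad a_v=\frac{n_vd_v}{8R^3\,(r_{p(v)}-r_v)}.$$

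Split the edges of the tree into $\Delta$ matchings, some of which may be empty. Let $L_\ell$ be the Laplacian with weights $r_v/12$ on the $\ell$-th matching. Then $I-L_\ell$ preserves the mean of each matched pair and multiplies its difference by $\lambda_v=1-r_v/6$.

Let $D_\ell$ use the same matching with weights $(1-\lambda_v^{1/m})/2$, taking the real root. Then $D_\ell^m=I-L_\ell$. One period consists of the $\Delta$ *blocks*

$$\underbrace{B,\dots,B}_{m},\ \underbrace{D_\ell,\dots,D_\ell}_{m},\ \underbrace{B,\dots,B}_{m},\qquad \ell=1,\dots,\Delta.\tag{3}$$

**Lemma 2 (Approximation error).** The matrices in (3) are admissible, have nonnegative edge weights, and have spectral radius at most $e^{1/(4R^2)}$. Moreover, $\epsilon_\tau\le1-\tau/T$, so $N\le T$.

**Lemma 3 (Weighted norms).** There are positive vectors $q_i$, equal to $\mathbb 1$ whenever $3m$ divides $i$, such that $q_i$ and $1/q_i$ both have mean at most $2$. Writing $\|\cdot\|_{(i)}=\|\cdot\|_{q_i}$, they satisfy

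$$\|A_ix\|_{(i)}\le2\|x\|_{(i)}\qquad(i\ge1),\tag{4}$$

$$\|(A_{i:j+1}-\Pi)x\|_{(i)}\le10e^{-(i-j)/T}\|x\|_{(j)}\qquad(i\ge j\ge0).\tag{5}$$

*Proof of Lemmas 2 and 3.* See Appendix C. ∎

The bounds on the means and the Cauchy–Schwarz inequality give

$$\frac1K\sum_k\|x_k\|\le\sqrt2\,\|x\|_{(i)},\qquad\|\mathbb 1\otimes y\|_{(i)}\le\sqrt2\,\|y\|.\tag{6}$$

These two inequalities keep factors of $K$ out of the coupling between the centroid and the disagreement.

### F. Consensus and Centroid Errors

Run (1) with the sequence (3), and define

$$\chi_i=\mathbb E\|\widehat w_i\|_{(i)}^2,\qquad\omega_i=\mathbb E\|\bar w_i-w^o\|^2,\qquad\zeta=e^{-1/(2T)},$$

$$c_0=\frac1K\,\mathbb E\big[\|w_0-\mathbb 1\otimes w^o\|^2+T^2\|g_0\|^2\big].$$

**Lemma 4 (Consensus error).** Under Assumptions 1 and 2,

$$\chi_i\le600\zeta^ic_0+5400\mu^2T^3\Big(\sigma^2+\delta^2\sum_{j=0}^{i-1}\zeta^{i-j}(2\chi_j+4\omega_j)\Big).$$

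**Lemma 5 (Centroid error).** Under Assumptions 1 and 2, for $0<\mu<1/\delta$,

$$\omega_{i+1}\le(1-\mu\nu)\omega_i+2\mu\nu\kappa^2\chi_i+\frac{\mu^2\sigma^2}{K}.$$

*Proof of Lemmas 4 and 5.* See Appendix D. ∎

### G. Convergence Result

**Theorem 3.** On any connected graph, run Aug-DGM with the sequence (3). Suppose that Assumptions 1 and 2 hold and that $0<\mu\le\nu/(1400\,\delta^2T^2)$. Let

$$V_i=9600\kappa^2\Big(1-\frac{\mu\nu}2\Big)^ic_0+\frac{2\mu\sigma^2}{\nu K}+86400\kappa^2\mu^2T^3\sigma^2 .$$

Then, at every iteration,

$$\mathbb E\Big(\frac1K\sum_k\|w_{k,i}-w^o\|\Big)^2\le3V_i .$$

At the end of every block, that is, whenever $3m$ divides $i$,

$$\frac1K\,\mathbb E\|w_i-\mathbb 1\otimes w^o\|^2\le2V_i .$$

*Proof.* See Appendix D. ∎

The noise term of first order in $\mu$ has the centralized scaling $1/K$. The powers $T^{-2}$ in the step-size and $T^3$ in the remaining noise term match the powers of $N$ in [3]. The difference is that $T$ depends only on $R$, $\Delta$ and $\ln K$.

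## III. Examples and Discussion

**A small example.** The construction of Theorem 1 works for any root, with $R$ replaced by the depth. Take a path of five agents rooted at its left end, with initial values $(0,0,0,5,5)$. Stage 1 changes nothing. Stages 2 to 5 give

$$(2,8,0,-5,5)\to(2,2,6,0,0)\to(2,6,-2,2,2)\to(2,2,2,2,2).$$

**Complete binary trees.** Here $\Delta\le3$ and $R=\Theta(\ln K)$. Nonnegative weights require $N=\Omega(K)$, and signed weights of spectral radius one require $N=\Omega(\sqrt K)$.

Suppose instead that $K^{-1/4}\le\ln\rho\le\ln2$, and put $u=N\ln\rho$. Then (2) gives $ue^u=\Omega(K^{1/4})$, so $u=\Omega(\ln K)$. Together with Theorem 2(a), this shows that the shortest exact length and the least network factor are both $\Theta(\ln K/\ln\rho)$. In this range, allowing $\epsilon_\tau>0$ improves $N$ by at most a constant factor.

**Comparison of rates.** On complete binary trees, Theorem 3 gives the rate $1-\Omega(\kappa^{-2}\ln^{-10}K)$. The only negative entries are self-weights, and they are at least $(1-e^{1/(4R^2)})/2\ge-1/(4R^2)$.

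No static nonnegative admissible matrix achieves such a rate, whatever the step-size. The test vector in Appendix B shows that such a matrix has an eigenvalue $\lambda\ge1-16/(3K)$ on $\mathbb 1^\perp$. For $J_k(w)=w^2/2$, the corresponding mode of (1) has characteristic polynomial $(z-\lambda)^2+\mu\lambda^2(z-1)$, which has a root in $[\lambda,1]$. For time-varying nonnegative weights, our comparison is with the guarantees in [1]–[3], through $N\ge3K/16$. We do not claim a lower bound on the algorithm itself in that case.

**Limitations.** The weights are designed from a known spanning tree. The constants and exponents in Theorem 3 are large, so its advantage is asymptotic. Inside a block, a few agents may move far from $w^o$, which is why the Lipschitz condition must hold globally. Theorem 3 concerns the sequence (3) and does not cover the shorter exact sequences. We also leave open whether $\sqrt K$ is the correct order for signed weights of spectral radius one.

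## IV. Conclusion

Symmetric, average-preserving weights reach exact consensus in twice the radius plus a constant on every connected graph. The costly requirement is that every step be nonexpansive. Relaxing it by any fixed amount removes the effect of bottlenecks on bounded-degree graphs. With suitable smoothing, gradient-tracking also avoids the bottlenecks, while still taking a gradient step in every iteration.

## Appendix A. Exact Consensus

The length and the claim about the weights follow from the construction. Let $x$ be the state after Stage 1, let $\bar x$ be its mean, and let $y_b$ be its common value on the cell of $b$.

**Stage 2.** Let $\varphi_v$ be the amount that $v$ sends to its parent. When edge $v$ is used, the parent still holds $x_{p(v)}$. Agent $v$ holds $x_v+\sum_c\varphi_c$, where $c$ ranges over its children. Hence

$$\theta_{p(v)}\varphi_v=\theta_v(x_v-x_{p(v)})+\sum_c\theta_v\varphi_c=n_v(x_v-x_{p(v)})+\sum_c\theta_v\varphi_c .$$

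The second equality holds because $\theta_v=n_v$ for a head, and $x_v=x_{p(v)}$ otherwise.

The quantities $F_v=\sum_{k\in\mathcal T_v}x_k-n_vx_{p(v)}$ satisfy the same recursion,

$$F_v=n_v(x_v-x_{p(v)})+\sum_cF_c .$$

Induction from the leaves gives $\theta_{p(v)}\varphi_v=F_v$.

Now let $v$ be a grandchild of a head $b$. Then $\theta_v=\theta_{p(v)}=1$, so $\varphi_v=F_v$. By (F1), the sum over $\mathcal T_v$ after Stage 2 is $n_vy_b$. By (F2), agent $v$ itself holds $y_b$.

**Stage 3.** Let $t_b$ be the mean of the star of $b$ after Stage 2. By the preceding paragraph, the mean over $\mathcal T_b$ is then

$$z_b=y_b+\frac{s_b}{n_b}(t_b-y_b).$$

After the first averaging, the star holds $t_b$. The exchange with a grandchild removes $s_b(1-s_b/n_b)(t_b-y_b)$ from the star, which changes its mean to $z_b$. If there is no grandchild, then $s_b=n_b$ and $z_b=t_b$ already.

Thus, after Stage 3, $b$ and its children all hold $z_b$. By (F1), $z_b$ is still the mean over $\mathcal T_b$. In particular, $z_o=\bar x$.

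**Stage 4.** We claim that, immediately after its own edge is used, a non-head holds $\bar x$ and a head $b$ holds $z_b+n_b(\bar x-z_b)$. The root has the latter value at the start of the stage. We proceed by induction on depth.

- A child of a head $b$ holds $z_b$ and uses weight $1/n_b$, so it obtains $\bar x$.
- A grandchild uses weight one, so it copies $\bar x$.
- A head $b\ne o$ holds $z_b$ and uses weight $n_b$, so it receives the amount $n_b(\bar x-z_b)$.

This proves the claim. By (F1), the sum over $\mathcal T_b$ is now $n_b\bar x$ for every head $b$. Subtracting the subtrees of the next heads shows that every cell has mean $\bar x$. Stage 5 therefore outputs $\bar x\mathbb 1$. ∎

## Appendix B. The Threshold

### A. Proof of Theorem 2(a)

A *pair step with factor $\lambda$* preserves the mean of two agents and multiplies their difference by $\lambda$. It has edge weight $(1-\lambda)/2$ and spectral radius $\max(1,|\lambda|)$. Factor $-1$ is a swap. Let $h$ be the smallest odd integer with $3^{1/h}\le\rho$.

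Suppose agents $a,b,c$ form a path in some order. We implement

$$\operatorname{copy}(a,b,c):\quad(x_a,x_b,x_c)\mapsto(x_a,\;x_a,\;x_c+x_b-x_a).$$

This map and all pair steps are linear and fix constants. We may therefore assume $x_a=0$ and write $x_b+x_c=4y$. Labeling each arrow by its pair and its factor,

$$(0,x_b,x_c)\xrightarrow{bc,\,0}(0,2y,2y)\xrightarrow{ab,\,0}(y,y,2y)\xrightarrow{ac,\,-3}(3y,y,0)\xrightarrow{ab,\,-2}(0,4y,0)\xrightarrow{bc,\,-1}(0,0,4y).$$

Replace each of the factors $-3$ and $-2$ by $h$ copies of its real $h$-th root. One of the three pairs is nonadjacent in the path, and it occurs at most twice. Each occurrence is implemented with one swap before and one after. A copy thus takes at most $2h+7$ steps, each of spectral radius at most $\rho$.

The sequence has three passes.

1. Apply (F3), so that the root holds the mean. Since all steps fix constants, we may assume that the mean is zero.
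2. For $j=1,\dots,R-1$, each non-leaf $v$ of depth $j$ performs $\operatorname{copy}(p(v),v,c)$ with one of its children $c$. By induction, every non-leaf holds zero after this pass.
3. For $j=R-1,\dots,0$, each non-leaf $v$ of depth $j$, which still holds zero, swaps with one child $c_1$. It then performs $\operatorname{copy}(c_1,c,v)$ for each other child $c$. All its children now hold zero and are not touched again.

At the end, every non-root agent holds zero, and by conservation so does the root.

Siblings are handled in turn. Operations for different parents on the same level involve disjoint agents and run in parallel. The length is therefore at most $R+2\Delta R(2h+7)$. Since $h\le\ln3/\ln\rho+2$ and $\rho\le2$, we have $2h+7\le10/\ln\rho$, and the bound follows. ∎

### B. Proof of Theorem 2(b)

Every tree has an agent $v$ whose removal leaves components of size at most $K/2$. Some union $S$ of these components has $K/4\le|S|\le K/2$. Indeed, take one component of size at least $K/4$ if there is one, and otherwise add components until this size is reached.

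The vector $y=\mathbb 1_S-\Pi\mathbb 1_S$ has $\|y\|^2\ge3K/16$. We telescope as in the hybrid argument of [13]:

$$(1-\epsilon_\tau)\|y\|^2\le y^{\mathsf T}(I-A_{\tau:1})y=\sum_{i=1}^\tau y^{\mathsf T}A_{\tau:i+1}\xi_i,\tag{7}$$

where

$$\xi_i=(I-A_i)\mathbb 1_S=\sum_{c\in S}[A_i]_{cv}(e_c-e_v).$$

The last sum has at most $\Delta$ nonzero terms, and $\sum_c[A_i]_{cv}^2\le\rho^2$. Thus $\|\xi_i\|\le\rho\sqrt{\Delta+1}$, and (7) gives

$$(1-\epsilon_\tau)\|y\|\le\tau\rho^\tau\sqrt{\Delta+1}.$$

Since $\tau\le N$, this proves (2).

If the matrices are nonnegative, the entries of $A_{\tau:i+1}^{\mathsf T}y$ lie in an interval of length one. Each term on the right of (7) is then at most $\sum_{c\in S}[A_i]_{cv}\le1$, so $N\ge3K/16$. ∎

## Appendix C. The Approximate Sequence

### A. Smoothing

The definition of $r$ gives

$$\frac{n_v}{4R}\le r_v\le\frac{n_v}{2R},\qquad r_{p(v)}-r_v\ge\frac{n_{p(v)}}{4R^2}.$$

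The weights of $B$ therefore satisfy $0\le a_v\le n_v/(2n_{p(v)})$. At any agent, the edge to the parent has weight at most $1/2$, and the edges to the children have total weight at most $1/2$. Hence $B$ is nonnegative and doubly stochastic.

Put $\alpha=1/(4R^2)$. For every agent, including the root,

$$(Br-r)_v=\frac{n_vd_v-(n_v-1)(d_v+1)}{8R^3}=\frac{d_v+1-n_v}{8R^3}\le\alpha(1-r_v).$$

Thus $B(r-\mathbb 1)\le(1-\alpha)(r-\mathbb 1)$. Summing over $v$ also shows that $r$ has mean at most one. Define

$$f_t=2\cdot\mathbb 1+(1-\alpha)^t(r-\mathbb 1).$$

Each $f_t$ has mean at most two, and

$$f_0=\mathbb 1+r,\qquad f_t\ge\mathbb 1,\qquad Bf_t\le f_{t+1}\le\tfrac54f_t,\qquad f_m\le3\cdot\mathbb 1.\tag{8}$$

Here we used $f_{t+1}=(1-\alpha)f_t+2\alpha\mathbb 1$ and $(1-\alpha)^m\le1/K$.

Jensen's inequality and the symmetry of $B$ give $\|Bx\|_q\le\|x\|_{Bq}$. Under the pairing $\frac1Kx^{\mathsf T}y$, the norm $\|\cdot\|_{1/q}$ is dual to $\|\cdot\|_q$. It follows that

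$$\|Bx\|_{f_t}\le\|x\|_{f_{t+1}},\qquad\|Bx\|_{1/f_{t+1}}\le\|x\|_{1/f_t}.\tag{9}$$

### B. Proof of Lemma 2

We have $\lambda_v\le1$ and $|\lambda_v|\le\min(1+r_v,K)$. Hence $D_\ell$ has nonnegative edge weights and spectral radius at most $K^{1/m}\le e^\alpha$.

The product of block $\ell$ is $I-E_\ell$, where

$$E_\ell=(I-B^{2m})+B^mL_\ell B^m .$$

Since $L_\ell$ is supported on a matching and $r_v\le r_{p(v)}$, we have $z^{\mathsf T}L_\ell z\le\frac16\sum_kr_kz_k^2$. For $z=B^mx$, (8) and (9) bound this by $\frac12\|x\|^2$. Therefore

$$0\preceq E_\ell\preceq\tfrac32I.\tag{10}$$

In particular, every complete block has spectral norm at most one.

Let $x\perp\mathbb 1$ and $z=B^mx$. Applying Cauchy–Schwarz along the paths to the root gives the Poincaré inequality for subtree-size weights (compare [9]):

$$\|z\|^2\le\sum_k(z_k-z_o)^2\le R\sum_{v\ne o}n_v(z_v-z_{p(v)})^2\le48R^2\sum_\ell z^{\mathsf T}L_\ell z .$$

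As $\|z\|\le\|x\|$, we obtain

$$\sum_\ell x^{\mathsf T}E_\ell x\ge\|x\|^2-\|z\|^2+\frac{\|z\|^2}{48R^2}\ge\frac{\|x\|^2}{48R^2}.\tag{11}$$

We pass from this sum to the product by an argument of the type used in [14]. Set

$$x^0=x,\qquad x^\ell=(I-E_\ell)x^{\ell-1},\qquad\eta_\ell=(x^{\ell-1})^{\mathsf T}E_\ell x^{\ell-1},\qquad\eta=\sum_\ell\eta_\ell .$$

By (10),

$$\|x^\ell\|^2\le\|x^{\ell-1}\|^2-\tfrac12\eta_\ell,\qquad\|x^\ell-x^{\ell-1}\|^2\le\tfrac32\eta_\ell .$$

Consequently,

$$x^{\mathsf T}E_\ell x\le2\eta_\ell+3\|x^{\ell-1}-x\|^2\le2\eta_\ell+\tfrac92(\ell-1)\eta .$$

Summing over $\ell$ and using (11) yields $\|x\|^2/(48R^2)\le\frac94\Delta^2\eta$. Hence

$$\|x^\Delta\|^2\le\|x\|^2-\frac\eta2\le\Big(1-\frac1{216\Delta^2R^2}\Big)\|x\|^2 .$$

Taking square roots gives $\epsilon_\tau\le1-1/(432\Delta^2R^2)=1-\tau/T$. ∎

### C. Proof of Lemma 3

Fix block $\ell$. Let $\psi$ equal $1+r_v$ at both ends of each matched edge $v$, and equal one at unmatched agents. Then $\mathbb 1\le\psi\le f_0$. After $t$ steps of this block, use the weights

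$$q=\begin{cases}\mathbb 1,&t=0\text{ or }t=3m,\\ f_{m-t},&1\le t\le m,\\ \psi^{\,3-2t/m},&m<t\le2m,\\ 1/f_{t-2m},&2m<t<3m.\end{cases}$$

Each of these vectors lies between $1/f_s$ and $f_s$ for some $s$. This proves the bounds on the means.

On a matched pair, $\psi$ is constant and $D_\ell$ has norm at most $\min\{(1+r_v)^{1/m},e^\alpha\}$. For every real $\beta$, therefore,

$$\|D_\ell x\|_{\psi^{\beta-2/m}}\le\|x\|_{\psi^\beta},\qquad\|D_\ell x\|_{\psi^\beta}\le e^\alpha\|x\|_{\psi^\beta}.\tag{12}$$

The second inequality proves (4) for the steps $D_\ell$. For the steps $B$, (4) follows from (9) and $f_{t+1}\le\frac54f_t$, or from $\|B\|\le1$ when $q=\mathbb 1$.

Next, (9) and the first inequality in (12) give

$$\|A_ix\|_{(i)}\le\|x\|_{(i-1)}$$

at every step of a block except the first and the last. At steps $m+1$ and $2m+1$ we also use $\psi\le f_0$. At the first and last steps, $f_m\le3\cdot\mathbb 1$ gives the same inequality with a factor $\sqrt3$.

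An interval of steps either lies within one block, or consists of the end of one block, some complete blocks, and the beginning of another. In both cases, the incomplete blocks contribute a total factor of at most $3$. Complete blocks are nonexpansive by (10), and each complete period contracts vectors of mean zero by the factor $e^{-\tau/T}$.

Steps $j+1,\dots,i$ contain at least $(i-j)/\tau-2$ complete periods. Also, $\|x-\Pi x\|_{(j)}\le3\|x\|_{(j)}$ by (6). Therefore

$$\|(A_{i:j+1}-\Pi)x\|_{(i)}=\|A_{i:j+1}(x-\Pi x)\|_{(i)}\le9e^{2\tau/T}e^{-(i-j)/T}\|x\|_{(j)}.$$

Since $\tau/T\le1/432$, this proves (5). ∎

## Appendix D. Convergence

### A. Proof of Lemma 4

The case $i=0$ is immediate, so let $i\ge1$. Let $s_j$ stack the gradient noise, and put

$$h_j=\nabla\mathcal J(w_j)-\nabla\mathcal J(\mathbb 1\otimes w^o),\qquad u_j=h_j+s_j .$$

Unrolling (1) gives

$$g_l=A_{l:1}g_0+\mu\sum_{j=1}^lA_{l:j}(u_j-u_{j-1}),\qquad w_i=A_{i:1}w_0-\sum_{l=0}^{i-1}A_{i:l+1}g_l .$$

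Substituting the first identity into the second and applying $I-\Pi$, we obtain

$$\widehat w_i=(A_{i:1}-\Pi)(\widehat w_0-ig_0)-\mu\sum_{j=0}^{i-1}G_{ij}h_j-\mu\sum_{j=0}^{i-1}G_{ij}s_j,\tag{13}$$

where $G_{i0}=-(i-1)(A_{i:1}-\Pi)$ and

$$G_{ij}=(A_{i:j+1}-\Pi)\big((i-j)A_j-(i-j-1)I\big)\qquad(j\ge1).$$

By (4), (5) and $te^{-t/T}\le T\zeta^t$,

$$\|G_{ij}x\|_{(i)}\le30T\zeta^{i-j}\|x\|_{(j)}.$$

We now bound the mean square of each term of (13) in the norm $\|\cdot\|_{(i)}$. By (5), the first term contributes at most $200\zeta^ic_0$.

Because the norms are diagonal, Assumption 1 gives $\|h_j\|_{(j)}\le\delta\|w_j-\mathbb 1\otimes w^o\|_{(j)}$. By (6), this implies $\mathbb E\|h_j\|_{(j)}^2\le\delta^2(2\chi_j+4\omega_j)$. Cauchy–Schwarz and $\sum_{t\ge1}\zeta^t\le2T$ then bound the second term by

$$1800\mu^2T^3\delta^2\sum_{j<i}\zeta^{i-j}(2\chi_j+4\omega_j).$$

The $s_j$ are martingale differences with $\mathbb E\|s_j\|_{(j)}^2\le2\sigma^2$, and the $G_{ij}$ are deterministic. The cross terms in the third sum therefore vanish. Since $\sum_{t\ge1}\zeta^{2t}\le T$, it contributes at most $1800\mu^2T^3\sigma^2$.

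The lemma follows from $\|a+b+c\|^2\le3(\|a\|^2+\|b\|^2+\|c\|^2)$. ∎

### B. Proof of Lemma 5

The matrices have unit column sums, so $\Pi g_i=\mu\Pi\widehat{\nabla\mathcal J}(w_i)$ for all $i$. Hence

$$\bar w_{i+1}-w^o=a+b-\frac\mu K\sum_ks_{k,i},$$

where

$$a=\bar w_i-\mu\nabla J(\bar w_i)-w^o,\qquad b=\frac\mu K\sum_k\big(\nabla J_k(\bar w_i)-\nabla J_k(w_{k,i})\big).$$

The standard contraction of a gradient step gives $\|a\|\le(1-\mu\nu)\|\bar w_i-w^o\|$. By (6), $\|b\|\le\sqrt2\,\mu\delta\|\widehat w_i\|_{(i)}$. The noise is uncorrelated with $a+b$ and contributes at most $\mu^2\sigma^2/K$. The lemma follows from

$$\|a+b\|^2\le\frac{\|a\|^2}{1-\mu\nu}+\frac{\|b\|^2}{\mu\nu}.\qquad∎$$

### C. Proof of Theorem 3

Let $\gamma=1-\mu\nu/2$. The step-size condition implies $\gamma\ge e^{-1/(4T)}$, and hence $\sum_{t\ge1}(\zeta/\gamma)^t\le4T$. The definition of $V_i$ gives

$$V_j\le\gamma^{j-i}V_i\quad(j\le i),\qquad V_i\ge\gamma V_{i-1}+\frac{\mu^2\sigma^2}K .$$

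We prove by induction that

$$\omega_i\le V_i,\qquad\chi_i\le\frac{V_i}{8\kappa^2}.\tag{14}$$

Both bounds hold at $i=0$, because $\omega_0,\chi_0\le c_0$. Suppose they hold at all times before $i$. Lemma 5 gives

$$\omega_i\le\Big(1-\frac34\mu\nu\Big)V_{i-1}+\frac{\mu^2\sigma^2}K\le V_i .$$

Since $2\chi_j+4\omega_j\le5V_j$ for $j<i$, Lemma 4 gives

$$\chi_i\le\big(600\gamma^ic_0+5400\mu^2T^3\sigma^2\big)+108000\,\mu^2\delta^2T^4V_i .$$

The bracket is at most $V_i/(16\kappa^2)$ by the definition of $V_i$. The last term is at most $V_i/(16\kappa^2)$ by the step-size condition. This proves (14).

By (6),

$$\mathbb E\Big(\frac1K\sum_k\|w_{k,i}-w^o\|\Big)^2\le2\omega_i+4\chi_i\le3V_i .$$

When $3m$ divides $i$, we have $q_i=\mathbb 1$, and so

$$\frac1K\,\mathbb E\|w_i-\mathbb 1\otimes w^o\|^2=\omega_i+\chi_i\le2V_i .\qquad∎$$
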